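# The Critical Step Size of Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy gradient methods choose the step size by maximizing a quadratic lower bound on the performance gain. Every step up to twice the maximizer is also safe, and the bound gives no reason to use the longest one. We ask how the choice within this interval affects where the algorithm spends its time when the gradient is estimated from $N$ samples. For linear Gaussian policies, and a bound whose coefficients are estimated from the same samples, we find that the endpoint is special. With twice the maximizing step, natural gradient ascent has a stationary density exactly proportional to the $N$-th power of the regularized return, for every $N$. Vanilla gradient ascent obeys the same law on the exponential scale, over exponentially long runs. In both cases the estimation noise alone selects the globally optimal policy as $N$ grows, with no assumption on the shape of the return. No other multiple of the maximizer has this property. Longer steps can diverge, and shorter ones, including the maximizer itself, can abandon the global optimum for an arbitrarily worse policy at every batch size.

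## 1 Introduction

Policy gradient methods improve a parametric controller by following a gradient estimated from trajectories. Pirotta, Restelli and Bascetta [1] proposed to set their step size by maximizing a lower bound on the improvement, which for Gaussian policies is a parabola through the origin. Later work tightened the parabola and extended it to other policy classes [2, 3]. These bounds describe one update at a time, and they lead to stationary points.

Global optimality is known when the problem or the parameterization excludes poor local optima [4, 5, 6]. A linear Gaussian policy in a general decision process can have many such optima. Estimation noise moves the iterates between them, but it need not favor the best one. Azizian et al. [7] showed that stochastic gradient descent with a small constant step concentrates on the minimizers of an energy that depends on the noise and can differ from the objective. A preference for wide optima has been found in heavy-tailed policy search [8]. The usual remedies are to inject noise [9], or to sample from a power of the objective by Markov chain Monte Carlo on replicated simulations [10, 11]. Hoffman et al. [12] did the latter for policy search, with a known model and accept–reject steps.

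In this paper we ask whether some point of the safe interval makes the estimation noise rank the optima correctly. Exactly one does: the endpoint, where the guaranteed gain returns to zero. We follow the scheme of [1] but use the parabola that underlies expectation–maximization (EM) [15, 16], because its curvature can be estimated together with the gradient. Steps beyond the EM step are a known way to accelerate local convergence [19]; our concern is which optimum they select.

Section 3 defines the step-size rule. Section 4 gives the exact long-run law for the natural gradient. The invariance of this law combines the replication idea of [10, 11] with the reflection move of over-relaxed Monte Carlo [13, 14]. Section 5 contains the main result, which covers the vanilla gradient, where that argument fails. Section 6 shows that every other multiple of the maximizer fails on some problem.

## 2 Preliminaries

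We consider a Markov decision process with an arbitrary state space, real actions, rewards in $[0,R]$ and discount factor $\gamma\in(0,1]$. As in Section 5 of [1], roll-outs have a finite length $H$. The policy draws $a\sim\mathcal N(\theta^\top\phi(s),\sigma^2)$, where $\theta\in\mathbb R^m$, the deviation $\sigma$ is fixed, and the features $\phi$ are bounded. The return and its regularized version are

$$J(\theta)=\mathbb E_\theta\sum_{t=1}^H\gamma^{t-1}r_t,\qquad J_\lambda(\theta)=e^{-\lambda\|\theta\|^2/2}J(\theta).$$

The weight decay $\lambda>0$ is arbitrary and ensures that $J^*=\max J_\lambda$ is attained. As $\lambda\to0$, the return of a maximizer tends to $\sup J$.

We estimate gradients by randomly rounding the reward weights, in the spirit of [16, 18]. Let $\Gamma=\sum_{t=1}^H\gamma^{t-1}$. After each roll-out, we *keep* its prefix $\tau=(s_1,a_1,\dots,s_t,a_t)$ with probability $\gamma^{t-1}r_t/(R\Gamma)$, and we keep nothing with the remaining probability. Averaging the score of the kept prefix over this rounding gives the G(PO)MDP/PGT estimate without baseline, divided by $R\Gamma$.

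Let $q_\theta$ be the law of a kept prefix. Write $\phi_k=\phi(s_k)$ and define the statistic $\xi(\tau)=(b,V)$ by

$$b=\sigma^{-2}\sum_{k\le t}a_k\phi_k,\qquad V=\lambda\,\mathrm{Id}+\sigma^{-2}\sum_{k\le t}\phi_k\phi_k^\top .$$

It takes values in $\mathcal Z=\{(b,V):\lambda\,\mathrm{Id}\preceq V\preceq\Lambda\,\mathrm{Id}\}$, where $\Lambda=\lambda+H\sup\|\phi\|^2/\sigma^2$, and all its exponential moments are finite. For $z=(b,V)$ let

$$L(\theta,z)=\theta^\top b-\tfrac12\theta^\top V\theta .$$

A prefix is kept with probability $J(\theta)/(R\Gamma)$, so the Gaussian likelihood ratio gives

$$J_\lambda(\theta)\,q_\theta(d\tau)=J(0)\,e^{L(\theta,\xi(\tau))}\,q_0(d\tau).\tag{1}$$

The following assumption is in force throughout.

**Assumption 2.1.** $J(0)>0$, and for every $v\ne0$ a kept prefix contains, with positive probability, a state with $v^\top\phi(s)\neq0$.

This only removes redundant parameters. If the second condition fails for some $v$, then $J$ is constant along $v$ by (1).

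## 3 Step-Size Formulation

We first record that the estimation noise never degenerates.

**Lemma 3.1.** *Concatenate $N$ independent kept prefixes, and let $c_k,e_k$ be functions of the data preceding the $k$-th action $a_k$. For every $y$,*

$$\mathbb P\Big(\sum_kc_k(a_k-e_k)=y\ \text{ and some }c_k\neq0\Big)=0 .$$

*In particular, for every $\theta$ and every $v\neq0$, the variable $v^\top(b-V\theta)$ is not almost surely constant.*

Let $z_\theta=(b_\theta,V_\theta)$ be the mean of $\xi$ under $q_\theta$. Differentiating the integral of (1) gives $b_\theta-V_\theta\theta=\nabla\log J_\lambda(\theta)$. The EM bound [15] then takes the following form.

**Lemma 3.2.** *For every direction $u\neq0$ and every $\alpha>0$,*

$$\log J_\lambda(\theta+\alpha u)-\log J_\lambda(\theta)>\alpha\,u^\top\nabla\log J_\lambda(\theta)-\frac{\alpha^2}{2}\,u^\top V_\theta u .$$

At each iteration we run the current policy until $N$ prefixes have been kept. We average their statistics into $\bar z=(\bar b,\bar V)$ and form the unbiased gradient estimate $g=\bar b-\bar V\theta$. The update is

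$$\theta'=\theta+\eta\,\alpha^*u,\qquad \alpha^*=\frac{u^\top g}{u^\top\bar Vu},\tag{2}$$

with $\theta'=\theta$ if $g=0$. Here $\alpha^*$ maximizes the estimated parabola. The *vanilla* direction is $u=g$. The *natural* direction is $u=\bar V^{-1}g$, where $\bar V$ is the regularized Fisher matrix of the batch. The two updates coincide when $m=1$.

The choice $\eta=1$ follows the principle of [1]; with the natural direction it is a sampled form of reward-weighted regression [17]. By Lemma 3.2, if $\bar z$ is replaced by its mean, every $\eta\in(0,2]$ strictly improves $J_\lambda$ away from critical points. We call $\eta=2$ the *critical step*. It is the positive step for which $L(\theta',\bar z)=L(\theta,\bar z)$.

## 4 The Natural Gradient Case

With the natural direction, the critical step reflects $\theta$ through $\bar V^{-1}\bar b$. Its long-run behavior can be computed exactly.

**Theorem 4.1.** *For every $N\ge1$, natural gradient ascent with the critical step is reversible and ergodic with respect to the density*

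$$\rho_N(\theta)\propto J_\lambda(\theta)^N .$$

*Hence, for Lebesgue-almost every $\theta_0$, the time average of a bounded measurable function of the iterates converges almost surely to its mean under $\rho_N$.*

The batch size is therefore an exact inverse temperature. This gives a guarantee that does not depend on the number or the shape of the local optima.

**Corollary 4.2.** *In the setting of Theorem 4.1, almost surely,*

$$\lim_{n\to\infty}\frac1n\sum_{k<n}\frac{J_\lambda(\theta_k)}{J^*}\ \ge\ 1-\frac1N\left(\log\frac{R\Gamma}{J^*}+\frac m2\log\frac{(N+1)\Lambda}{\lambda}\right).$$

## 5 The Vanilla Gradient Case

We now adapt only a scalar step size along the gradient, as in [1]. For $z=(b,V)$, the critical update is the continuous map

$$T(x,z)=x+\frac{2\|g\|^2}{g^\top Vg}\,g,\qquad g=b-Vx .$$

For $m\ge2$ this map is generally not an involution and does not preserve volume. For example, if $V$ has eigenvalues $v_i$ and $g$ is an eigenvector for $v_1$, the absolute Jacobian determinant is $\prod_{i>1}|1-2v_i/v_1|$. The proof of Theorem 4.1 therefore does not apply. We replace it by a topological form of reversibility, similar in spirit to Hajek's weak reversibility [21], within the large-deviation approach of [20, 7].

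Let $U=\log(J^*/J_\lambda)$. This function is nonnegative and real analytic, tends to infinity with $\|\theta\|$, and vanishes exactly at the global optima. Let $I(x,\cdot)$ be the Cramér rate function of $\xi$ under $q_x$. If $I(x,z)<\infty$ and $y=T(x,z)$, we speak of a *move* $x\to y$ of *cost* $I(x,z)$.

**Lemma 5.1.** *Moves have the following properties.*

*(a) If $x\to y$ has cost $I$, then $U\le U(x)+I$ on the segment $[x,y]$. The inequality is strict except possibly at the endpoints.*

*(b) The only move of cost zero from $x$ leads to $f(x)=T(x,z_x)$. If $x$ is not a critical point of $U$, then $U(f(x))<U(x)$.*

*(c) Every $y$ is reached by a move $x\to y$ of cost exactly $U(y)-U(x)$. If $y$ is not critical, then $x\ne y$.*

*(d) Let $x_j\to y_j$ be moves with $(x_j)$ bounded. If their costs and the differences $U(x_j)-U(y_j)$ tend to zero, then every limit point of $(x_j)$ is critical.*

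*(e) Every critical point has a neighborhood and a constant $C_0$ such that any $x,y$ in the neighborhood are joined by a move $x\to y$ of cost at most $C_0(\|x-y\|^2+\|\nabla U(x)\|^2)$.*

By (a), a move costs at least the loss of log-return anywhere along it. By (c), every point can be reached at exactly the cost of the loss incurred. The second property is the one that needs $\eta=2$.

Let $d(\theta_0)$ be the infimum, over continuous paths from $\theta_0$ to a global optimum, of the maximum of $U$ on the path. Fix $c>d(\theta_0)$ and run the algorithm for $n=\lceil e^{cN}\rceil$ iterations. Since $U$ has finitely many critical values in any bounded interval, we can choose $c^+>c$ with none in $(c,c^+]$. Let $\Theta$ be the connected component of $\{U\le c^+\}$ that contains $\theta_0$, and define the occupation measure

$$\mu_N(G)=\frac1n\sum_{k<n}\mathbb P\big(\theta_k\in G,\ \theta_0,\dots,\theta_k\in\Theta\big).$$

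The set $\Theta$ is used only in the analysis.

**Theorem 5.2.** *For vanilla gradient ascent with the critical step, any $\theta_0$ and any $c>d(\theta_0)$, the following hold.*

*(i) For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $N$,*

$$\frac1n\sum_{k<n}\mathbb P\big(J_\lambda(\theta_k)\le(1-\varepsilon)J^*\big)\le e^{-\delta N}.$$

*(ii) The probability of leaving $\Theta$ during the run is exponentially small in $N$. If $c$ is not a critical value of $U$, then for every open $G\subset\Theta$ with $\inf_GU<c$,*

$$\lim_{N\to\infty}\mu_N(G)^{1/N}=\sup_G J_\lambda/J^* .$$

Critical points may be degenerate or non-isolated, and no genericity is assumed. Part (ii) says that the energy governing the long-run behavior is the objective $U$ itself.

## 6 Other Step Sizes

One might expect a shorter step to reach the same optimum with smaller fluctuations. The next result shows that this is false already with one parameter, and hence for both directions.

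**Theorem 6.1.** *Fix $\sigma,\lambda,R>0$ and $\varepsilon\in(0,1)$. There are a two-state problem with $m=H=1$ and a constant $c_0$ with the following property. Let the $k$-th update use any $\eta_k\in[\varepsilon,2-\varepsilon]$, possibly chosen from all the data, including the current batch. Then for every $N\ge1$, every $\theta_0$ and every $n\ge e^{c_0N}$,*

$$\frac1n\sum_{k<n}\mathbb P\big(J_\lambda(\theta_k)>\varepsilon J^*\big)\le\varepsilon^N .$$

The problem has a high narrow peak and a low wide one. The shorter steps settle on the low values even when they start at the global optimum. Beyond the critical step, the failure is divergence.

**Proposition 6.2.** *For every constant $\eta>2$ there is a one-state problem with $m=H=1$ on which $|\theta_k|\to\infty$ almost surely, for every $N$ and $\theta_0$.*

Combining these results with Theorem 5.2 answers our question.

**Corollary 6.3.** *Among constant multiples $\eta>0$ in (2), the conclusion of Theorem 5.2(i) holds on every problem if and only if $\eta=2$.*

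## 7 A Closed-Form Example and Discussion

Take one state, $H=1$, $\phi=1$ and $r(a)=Re^{-a^2/(2\omega^2)}$. A kept action has law $\mathcal N(p\theta,p\sigma^2)$, where $p=\omega^2/(\sigma^2+\omega^2)$. With $\varrho=p/(1+\lambda\sigma^2)$, update (2) becomes

$$\theta'=\big(1-\eta(1-\varrho)\big)\theta+\eta\,\mathcal N\!\Big(0,\frac{\varrho\sigma^2}{N(1+\lambda\sigma^2)}\Big).\tag{3}$$

At $\eta=2$ the stationary variance is $N^{-1}\big(\lambda+1/(\sigma^2+\omega^2)\big)^{-1}$, which is the variance of $\rho_N$. Smaller values of $\eta$ give a smaller variance. An analysis of a single peak therefore favors short steps, and the advantage of the critical step appears when peaks compete.

The critical step also retains a one-update guarantee. By Lemma 5.1(a) and Cramér's theorem, an update from a fixed $\theta$ lowers $\log J_\lambda$ by $t$ or more with probability at most $e^{-N(t-o(1))}$.

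The results identify the selected policy and do not make global optimization cheap. An iteration uses $NR\Gamma/J(\theta)$ roll-outs on average, and the run length in Theorem 5.2 is exponential in $N$. For the vanilla direction with $m\ge2$, we do not treat the limit $n\to\infty$ at fixed $N$. The proofs also rely on the rounded estimator and on the quadratic form of $L$. Unrounded weights and Gibbs policies remain open.

---

# Supplementary Material

The proofs are grouped by the section in which the statements appear.

## A Step-Size Formulation

**Proof of Lemma 3.1.** The law of the kept prefixes is absolutely continuous with respect to that of $N$ independent ordinary roll-outs whose lengths are drawn in advance, uniformly from $\{1,\dots,H\}$. Under the latter law, $a_k$ has a density given the lengths and the past. Hence, for each $k$, the event $\{c_k\ne0,\ \sum_{j\le k}c_j(a_j-e_j)=y\}$ is null. The event in the statement lies in the union of these events, as one sees by taking the last $k$ with $c_k\neq0$.

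The final claim follows from Assumption 2.1 and the identity

$$v^\top(b-V\theta)=\sigma^{-2}\sum_k(v^\top\phi_k)(a_k-\theta^\top\phi_k)-\lambda v^\top\theta .\qquad\square$$

**Proof of Lemma 3.2.** Let $\theta'=\theta+\alpha u$. By (1),

$$J_\lambda(\theta')/J_\lambda(\theta)=\mathbb E_{q_\theta}\exp\big(L(\theta',\xi)-L(\theta,\xi)\big).$$

The exponent equals $\alpha u^\top\big(b-V\frac{\theta+\theta'}2\big)$. Its mean is the stated parabola, and it is not constant by Lemma 3.1. Jensen's inequality is therefore strict. $\square$

## B The Natural Gradient Case

**Proof of Theorem 4.1.** The density $\rho_N$ is well defined because $0<J\le R\Gamma$. Draw $\theta\sim\rho_N$ and then a batch. By (1), their joint law is proportional to

$$e^{NL(\theta,\bar z)}\,d\theta\;q_0^{\otimes N}(d\tau_1\cdots d\tau_N).\tag{4}$$

Given the batch, $\theta$ is thus Gaussian with mean $\hat\theta=\bar V^{-1}\bar b$. The update is $\theta'=2\hat\theta-\theta$, so $(\theta,\theta')$ and $(\theta',\theta)$ have the same law. This is reversibility.

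For ergodicity, let $A$ satisfy $1_A(\theta)=1_A(\theta')$ almost surely. We must show that $A$ or its complement is null. The law (4) is equivalent to the product of Lebesgue measure and $q_0^{\otimes N}$. So for almost every batch, $A$ is invariant up to null sets under reflection through $\hat\theta$.

The translations that preserve $A$ up to null sets form a closed subgroup $\mathcal G$ of $\mathbb R^m$. Composing two reflections shows that $2(\hat\theta_1-\hat\theta_2)\in\mathcal G$ for almost every pair of batches. If $\mathcal G=\mathbb R^m$, we are done. Otherwise some $v\ne0$ satisfies $v^\top\mathcal G\subset\mathbb Z$, and then $v^\top\hat\theta$ lies almost surely in a countable set.

To exclude this, number the state–action pairs of the batch consecutively and put

$$x_k=\phi_k/\sigma,\qquad M_k=N\lambda\,\mathrm{Id}+\sum_{j\le k}x_jx_j^\top,\qquad w_k=M_k^{-1}\sum_{j\le k}x_ja_j/\sigma .$$

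Then $w_0=0$, the last $w_k$ is $\hat\theta$, and $w_k-w_{k-1}=M_k^{-1}x_k(a_k/\sigma-x_k^\top w_{k-1})$. Therefore

$$v^\top\hat\theta=\sum_kc_k(a_k-\phi_k^\top w_{k-1}),\qquad c_k=v^\top M_k^{-1}x_k/\sigma .$$

If $c_k=0$, then $M_{k-1}M_k^{-1}v=v$, that is, $M_k^{-1}v=M_{k-1}^{-1}v$. So if all $c_k$ vanish, then $M_k^{-1}v=v/(N\lambda)$ and $v^\top\phi_k=0$ for all $k$. By Assumption 2.1, some $c_k$ is nonzero with positive probability. Lemma 3.1 now shows that $v^\top\hat\theta$ is not carried by a countable set. This proves ergodicity, and Birkhoff's theorem gives the last claim. $\square$

**Proof of Corollary 4.2.** Let $Z_j=\int(J_\lambda/J^*)^j\,d\theta$. The limit equals $Z_{N+1}/Z_N$. These ratios increase with $N$ by the Cauchy–Schwarz inequality, so

$$Z_{N+1}/Z_N\ge(Z_{N+1}/Z_1)^{1/N}.$$

Lemma 3.2 at a maximizer $\theta^*$ gives $J_\lambda(\theta)\ge J^*e^{-\Lambda\|\theta-\theta^*\|^2/2}$. Hence $Z_{N+1}\ge\big(2\pi/((N+1)\Lambda)\big)^{m/2}$. Also $Z_1\le(R\Gamma/J^*)(2\pi/\lambda)^{m/2}$. The claim follows from $e^{-t}\ge1-t$. $\square$

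## C The Vanilla Gradient Case

Let $\Phi=I(0,\cdot)$. By (1), $q_x$ is an exponential tilt of $q_0$, so

$$F(x,z):=U(x)+I(x,z)=U(0)+\Phi(z)-L(x,z).\tag{5}$$

The function $I$ is nonnegative and lower semicontinuous, and it vanishes only when $z=z_x$. Since all exponential moments of $\xi$ are finite, $\Phi$ grows faster than linearly. The sublevel sets of $I$ are therefore compact when $x$ is restricted to a compact set.

**Proof of Lemma 5.1.**

(a) By (5), $F(\cdot,z)$ is a strictly convex quadratic that dominates $U$. It has the same value at $x$ and at $y$, because the critical step preserves $L(\cdot,z)$.

(b) Zero cost forces $z=z_x$. The rest is Lemma 3.2.

(c) Take $z=z_y$. If $y$ is critical, take $x=y$. Otherwise, $\{x:L(x,z)=L(y,z)\}$ is the surface of an ellipsoid, on which $g\neq0$. Thus $T(\cdot,z)$ maps this surface continuously into itself without fixed points.

Such a map is onto. For $m=1$ it swaps two points. For $m\ge2$, if it missed a point, its image would lie in a closed topological ball within the surface, and Brouwer's theorem would give a fixed point. Choose $x$ on the surface with $T(x,z)=y$. Then $x\neq y$, and $U(x)+I(x,z)=F(y,z_y)=U(y)$.

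(d) Let $x$ be a limit point. By compactness of sublevel sets, $(x_j,z_j)\to(x,z)$ along a subsequence, with $I(x,z)=0$. Then $y_j\to f(x)$ and $U(f(x))=U(x)$. By (b), $x$ is critical.

(e) Let $E$ be the linear space parallel to the affine hull of the support of $\xi$. By Lemma 3.1, the linear map $(b,V)\mapsto b-Vx$ sends $E$ onto $\mathbb R^m$. It has right inverses $S_x$ that are bounded for $x$ near the given critical point.

The centered log-moment generating function of $\xi$ under $q_x$ has a continuous Hessian that is positive definite on $E$. By convexity, its value at $p\in E$ is at least $a\min(\|p\|^2,\|p\|)$, with $a>0$ uniform for nearby $x$. It follows that

$$I(x,z_x+e)\le\|e\|^2/(4a)\qquad\text{for } e\in E,\ \|e\|\le a .$$

For $t\in[\lambda/2,\Lambda/2]$ define

$$z(t)=(b(t),V(t))=z_x+S_x\big(t(y-x)+\nabla U(x)\big).$$

For $x,y$ in a small enough neighborhood, every $z(t)$ satisfies the stated cost bound, and in particular lies in $\mathcal Z$. The corresponding gradient is $b(t)-V(t)x=t(y-x)$. If $y=x$, we are done. Otherwise

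$$T(x,z(t))=x+\frac{2t\|y-x\|^2}{(y-x)^\top V(t)(y-x)}\,(y-x).$$

The scalar factor is at most $1$ at $t=\lambda/2$ and at least $1$ at $t=\Lambda/2$. It therefore equals $1$ for some $t$. $\square$

### C.1 Tools for Theorem 5.2

**Critical sets.** A compact semianalytic set has finitely many connected components, and any two points of a component are joined within it by a rectifiable path [23]. Hence the critical points of $U$ in any sublevel set form finitely many compact components, and $U$ is constant on each. We call these *critical components*.

Fix $\bar\ell\le c$ such that $U$ has no critical value in $(\bar\ell,c^+]$; the choice $\bar\ell=c$ is always allowed. Put $X=\Theta\cap\{U\le\bar\ell\}$. For $\ell\in(\bar\ell,c^+]$, the set $\Theta\cap\{U\le\ell\}$ is a deformation retract of $\Theta$ [24, Theorem 3.1]. So $X$ is a nested intersection of compact connected sets, and is connected. It lies in the interior of $\Theta$ and contains all critical points in $\Theta$. These include a zero of $U$, because $c>d(\theta_0)$.

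**Rate functions.** Every sequence of probability measures on a compact metric space has a subsequence that satisfies a large deviation principle (LDP) [22, Lemma 4.1.23]. Apply this to $\mu_N$, placing the missing mass on an added isolated point. Every subsequence then has a further subsequence along which $\mu_N$ satisfies an LDP on $\Theta$ at speed $N$, with a lower semicontinuous rate $W_0\ge0$. We work along such a subsequence. Our final bounds will not depend on it, so they hold for the whole sequence.

Let $\nu_N(dx,dz)=\mu_N(dx)\,\mathbb P_x(\bar z\in dz)$. By (1), its density with respect to $\mu_N(dx)\,\mathbb P_0(\bar z\in dz)$ is

$$\exp\big(N(L(x,z)+U(x)-U(0))\big).$$

By Cramér's theorem, the product measure satisfies an LDP with rate $W_0+\Phi$. The second moment of the density grows at most exponentially in $N$. So Varadhan's lemma [22, §4.3] gives an LDP for $\nu_N$ with the good rate function $W_0(x)+I(x,z)$. By the contraction principle [22, Theorem 4.2.1], the image $\mu_N'$ of $\nu_N$ under $T$ has rate

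$$y\mapsto\min\{W_0(x)+I(x,z):x\in\Theta,\ T(x,z)=y\}.$$

On subsets of $\Theta$, the measure $\mu_N'$ is $\mu_N$ with the time index shifted by one. Hence

$$|\mu_N'(A)-\mu_N(A)|\le1/n\le e^{-cN}\qquad(A\subset\Theta).\tag{6}$$

Put $W=\min(W_0,c)$. Applying (6) and the two LDPs to shrinking balls around $y$, intersected with $\Theta$, gives two rules.

- **(W1)** If $x\in\Theta$, $y\in\operatorname{int}\Theta$, and $x\to y$ has cost $I$, then $W(y)\le W(x)+I$.
- **(W2)** If $y\in\Theta$ and $W(y)<c$, then some move $x\to y$ with $x\in\Theta$ has a cost $I$ such that $W(x)+I\le W(y)$.

Let $h=W-U$, which is lower semicontinuous, and let $h_0=\min_Xh$.

**Ancestors.** Suppose $W(y)<c$. Iterating (W2) from $x_0=y$ gives moves $x_{j+1}\to x_j$ with costs $I_j$ such that $W(x_{j+1})+I_j\le W(x_j)$. We call the points $x_j$ *ancestors* of $y$.

The costs are summable, and $W(x_j)$ is nonincreasing. By Lemma 5.1(a), $h(x_j)$ is nonincreasing too. Both sequences are bounded, so $U(x_j)$ converges. By Lemma 5.1(d), any limit point $s$ of the ancestors is critical, and $h(s)\le h(y)$ by lower semicontinuity. Since $s\in X$, we conclude that

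$$W\ge\min(c,\,U+h_0)\quad\text{on }\Theta.\tag{7}$$

### C.2 The rate function equals the objective

**Lemma C.1.** *If $\bar\ell+h_0<c$, then $h=h_0$ on all of $X$.*

*Proof.* Let $Y=\{y\in X:h(y)=h_0\}$, which is closed and nonempty. Suppose that $Y\neq X$. We will construct a set that the iterates enter exponentially more often than they leave it, contradicting (6).

*Step 1: $h$ is constant on each critical component in $\Theta$.* Join two points of the component by a rectifiable path within it, and partition the path finely. By Lemma 5.1(e) and (W1), the change in $W$ is at most a constant times the sum of the squared increments. This sum tends to zero with the mesh.

*Step 2: if $y\in X\setminus Y$, then the component of $\{U\le U(y)\}$ containing $y$ contains a critical point outside $Y$.* Iterate Lemma 5.1(c) from $x_0=y$ to obtain moves $x_{j+1}\to x_j$ of cost $U(x_j)-U(x_{j+1})$. By Lemma 5.1(a), all $x_j$ stay in that component. By (W1), $h(x_{j+1})\ge h(x_j)$.

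The costs are summable, so a subsequence converges to a critical point $s$ by Lemma 5.1(d). Along this subsequence, $W(x_j)\le W(s)+o(1)$ by Lemma 5.1(e) and (W1). Thus $h(s)\ge h(y)>h_0$.

*Step 3: there are a level $\ell\le\bar\ell$, a component $C$ of $\Theta\cap\{U<\ell\}$ disjoint from $Y$, and a point $s\in Y\cap\overline C$ with $U(s)=\ell$.* Since $X$ is connected, the boundary of $Y$ relative to $X$ is nonempty. Let $\ell$ be the minimum of $U$ on this boundary, attained at $s_0$.

Each component of $\Theta\cap\{U<\ell\}$ misses the boundary, so it lies inside $Y$ or outside $Y$. These components are open. There are finitely many of them, since each contains a local minimum of $U$ and hence a critical component.

Let $D$ be the component of $\{U\le\ell\}$ containing $s_0$. Apply Step 2 to points of $X\setminus Y$ that tend to $s_0$. There are finitely many critical components, so one lying outside $Y$ occurs infinitely often. It is connected to $s_0$ within $\{U\le\ell'\}$ for every $\ell'>\ell$. Taking the nested intersection shows that it lies in $D$.

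Thus the connected set $D$ meets both $Y$ and its complement. Some $s\in D\cap Y$ is therefore a limit of points $y_j\in D\setminus Y$. The point $s$ is on the relative boundary of $Y$, so $U(s)=\ell$. By Step 1, the critical points in $X\setminus Y$ form a compact set, so $y_j$ is not critical for large $j$.

Take the move $x_j\to y_j$ of Lemma 5.1(c). Then $x_j\ne y_j$, and $x_j\notin Y$ as in Step 2. By Lemma 5.1(a), the open segment $(x_j,y_j)$ lies in a component $C_j$ of $\Theta\cap\{U<\ell\}$. Since $Y$ is closed and $x_j\in\overline{C_j}$, this component lies outside $Y$. Some component $C$ occurs infinitely often, and then $s\in\overline C$.

*Step 4: for some $\delta_0>0$,*

$$W-h_0\ge\min(\ell,\,U+\delta_0)\quad\text{on }C.\tag{8}$$

Let $\delta_0>0$ be the minimum of $h-h_0$ over the critical components in $C$. Take $y\in C$ with $W(y)<\ell+h_0$; in particular $W(y)<c$. By Lemma 5.1(a) and (7), on each segment between consecutive ancestors of $y$ we have

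$$U\le U(x_{j+1})+I_j\le W(x_{j+1})-h_0+I_j\le W(y)-h_0<\ell .$$

So the ancestors and their limit points lie in $C$. Hence $h(y)\ge h_0+\delta_0$, which proves (8).

*Step 5: entering is cheap.* We choose points $p_j$ such that

$$U(p_j)\to\ell,\qquad W(p_j)\le\ell+h_0+o(1),\qquad f(p_j)\in C .$$

If $s$ is critical, take $p_j\in C$ tending to $s$, and use Lemma 5.1(a), Lemma 5.1(e) and (W1). If $s$ is not critical, take $p_j=s$. In that case $\{U<\ell\}$ is connected in a suitable neighborhood of $s$, by the implicit function theorem. By Lemma 5.1(a) and (b) it contains the segment $(s,f(s)]$, so $f(s)\in C$.

After its first step, the $f$-orbit of $p_j$ stays in $C$, and it accumulates at a critical point of $C$ by Lemma 5.1(d). By (W1), $W\le W(p_j)$ along the orbit.

Choose $\ell_1\in(\ell-\delta_0,\ell)$ above all critical values in $C$ and different from the countably many values of $U$ on these orbits. Define the compact set $A=C\cap\{U\le\ell_1\}$ and the open set $A^\circ=C\cap\{U<\ell_1\}$. For large $j$, the orbit of $p_j$ contains a move of cost zero from $\Theta\setminus A$ into $A^\circ$. At its starting point $W\le W(p_j)<c$, so $W_0=W$ there. The LDP lower bound gives

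$$\liminf\frac1N\log\nu_N(x\notin A,\ T\in A)\ge-(\ell+h_0).\tag{9}$$

*Step 6: leaving is more expensive.* Consider the closed set $O=\{(x,z):x\in A,\ T(x,z)\notin A^\circ\}$. By Lemma 5.1(a), $U(x)+I(x,z)\ge\ell_1$ on $O$.

A move of cost zero in $O$ would thus have $U(x)=\ell_1$. Then $x$ would not be critical, and $f(x)$ would lie in $A^\circ$, which is impossible. By compactness of sublevel sets, $I\ge\iota$ on $O$ for some $\iota>0$. Together with (8), this gives

$$W(x)+I(x,z)-h_0\ge\min(\ell+\iota,\ \ell_1+\delta_0)>\ell\quad\text{on }O .$$

By the LDP upper bound,

$$\limsup\frac1N\log\nu_N(x\in A,\ T\notin A)<-(\ell+h_0).\tag{10}$$

The two masses in (9) and (10) differ by $\mu_N'(A)-\mu_N(A)$, which is at most $e^{-cN}$ by (6). Since $c>\ell+h_0$, this is a contradiction. $\square$

**Proof of Theorem 5.2.** If $h_0<0$, Lemma C.1 applies and gives $W=h_0<0$ at a zero of $U$, which is impossible. So $h_0\ge0$, and (7) yields $W\ge\min(c,U)$ on $\Theta$. Consequently, for every $t>0$,

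$$\limsup\frac1N\log\mu_N(U\ge t)\le-\min(c,t).\tag{11}$$

The probability of leaving $\Theta$ during the run is $n\,\mu_N'(\mathbb R^m\setminus\Theta)$. On the closed set $\{x\in\Theta,\ T\notin\operatorname{int}\Theta\}$, the argument of Step 6 gives $U(x)+I\ge c^+$ and $I\ge\iota'>0$, where $\iota'$ does not depend on the subsequence. Hence $W+I\ge\min(c^+,c+\iota')>c$ on this set, and the exit probability is exponentially small. With (11), this proves (i) and the first claim of (ii).

It follows that $\mu_N(\Theta)\to1$, so $W$ vanishes somewhere. This must happen at a zero of $U$, so $h_0=0$. If $c$ is not a critical value, we may take $\bar\ell<c$ arbitrarily close to $c$. Lemma C.1 then gives $W=U$ on $\Theta\cap\{U<c\}$, and therefore $W=\min(U,c)$ on $\Theta$. The LDP bounds for $G$ and for its closure give the second claim of (ii). $\square$

## D Other Step Sizes

**Proof of Theorem 6.1.** The symbols introduced in this proof are local to it.

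*Constants.* Fix $\kappa$ with $1<\kappa<2/(2-\varepsilon)$, so that $\kappa<2$, and put $\beta=(\kappa-1)/4$. Choose $\zeta\in(0,\frac12)$ so small that

$$\kappa(1-\zeta)^2-(1+\zeta)^2\ge3\beta,\qquad(1-\varepsilon)(1+\zeta)<1-2\zeta,$$

$$a_0:=(1-\zeta)^2-\frac{\kappa(2-\varepsilon)}2>0 .$$

Put $K=4/\zeta^3$ and $a_1=\frac12\min(a_0\zeta^2,\varepsilon)$. The parameter $B$ will be large, and $o(1)$ denotes a term that vanishes as $B\to\infty$, uniformly in $N$.

*The problem.* The initial state $j\in\{0,1\}$ is uniform. Its feature is $\phi_j=\sigma\sqrt{2B_j}$, where $B_0=B$ and $B_1=KB$. The reward is $r_j$ if $|a/\phi_j-j|\le B^{-2}$, and zero otherwise. The heights $r_j\in(0,R]$ satisfy $r_1\sqrt K/r_0=e^{\beta B}$.

The two states contribute to $J$ a common constant times

$$\psi_0(\theta)=\operatorname{avg}_u\,e^{-B(u-\theta)^2},\qquad\psi_1(\theta)=e^{\beta B}\operatorname{avg}_u\,e^{-KB(1+u-\theta)^2},$$

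where the averages are over $|u|\le B^{-2}$.

Let $\Delta=[1-\zeta,1+\zeta]$. For large $B$, we have $\psi_0+\psi_1\le2$ outside $\Delta$, while $\psi_1(1)\ge e^{\beta B}/2$. So $J_\lambda\le4e^{\lambda/2-\beta B}J^*\le\varepsilon J^*$ outside $\Delta$, and it suffices to bound the time spent in $\Delta$. For large $B$ and $|\theta|\le2$ we also have

$$\psi_1/\psi_0\le2e^{-BD(\theta)},\qquad D(\theta)=K(1-\theta)^2-\beta-\theta^2 .\tag{12}$$

Let $p$ be the fraction of the batch that comes from state $1$, and put $v=Kp/(1-p+Kp)$. Then $|\bar b/\bar V-v|\le B^{-2}+\lambda/(2B)$. Hence

$$\theta'=y+o(1),\qquad y=\theta+\eta(v-\theta).$$

We bound the one-step drift of

$$G=e^{NBw},\qquad w(\theta)=\kappa\min\big(\theta^2,(1-\zeta)^2\big).$$

*The drift is at most $e^{\beta NB}$ everywhere.* If $|\theta|\ge1-\zeta$, then $G(\theta)$ is maximal and the drift is nonpositive. Let $|\theta|<1-\zeta$. By the choice of $K$, we have $D(\theta)\ge(1-\zeta)K(1-\theta)^2$. We claim that, for every batch and every allowed $\eta$,

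$$w(\theta')-pD(\theta)\le(\kappa-a_1)\theta^2+o(1).\tag{13}$$

If $p\ge\zeta$, then $pD\ge K\zeta^3/2=2>w(\theta')$, and (13) holds. If $p<\zeta$, put $\chi=(1-\theta)^2v/(1-v)$. Since $v/(1-v)=Kp/(1-p)$, we have $pD\ge(1-\zeta)^2\chi$. Using $4(v-\theta)(1-v)\le(1-\theta)^2$ and $\eta(2-\eta)\ge\varepsilon$,

$$y^2-\theta^2=2\eta v(v-\theta)-\eta(2-\eta)(v-\theta)^2\le\frac{2-\varepsilon}2\,\chi-\varepsilon(v-\theta)^2 .$$

Since $\chi\ge\zeta^2v^2$, it follows that

$$\kappa y^2-pD\le\kappa\theta^2-a_0\zeta^2v^2-\varepsilon(v-\theta)^2\le(\kappa-a_1)\theta^2 .$$

As $w$ is Lipschitz and $w(y)\le\kappa y^2$, this proves (13).

By (12), the probability that $p=i/N$ is at most $\binom Ni2^ie^{-NBpD}$. Summing over $i$ and using $3^N=e^{NB\,o(1)}$, we obtain

$$\mathbb E\,G(\theta')\le\exp\Big(NB\big((\kappa-a_1)\theta^2+e_B\big)\Big),\qquad 0<e_B=o(1).$$

If $a_1\theta^2\ge e_B$, the right side is at most $G(\theta)$. Otherwise it is at most $e^{NB\kappa e_B/a_1}$, which is at most $e^{\beta NB}$ for large $B$.

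*The drift is strongly negative on $\Delta$.* Here $G(\theta)$ is maximal. By (12), the whole batch comes from state $0$ with probability at least $3^{-N}e^{-NB(\beta+(1+\zeta)^2)}$. In that event, for large $B$,

$$|\theta'|\le(1-\varepsilon)(1+\zeta)+o(1)\le1-2\zeta,$$

and so $G(\theta')\le G(\theta)/2$. By the first condition on $\zeta$, the drift is at most $-\frac12\,3^{-N}e^{2\beta NB}$.

*Conclusion.* Sum the drifts over $n$ steps and use $0\le G\le e^{2NB}$. For $n\ge e^{2NB}$ this gives

$$\frac1n\sum_{k<n}\mathbb P(\theta_k\in\Delta)\le2\cdot3^Ne^{-2\beta NB}\big(e^{\beta NB}+1\big)\le\big(12e^{-\beta B}\big)^N .$$

For large $B$ this is at most $\varepsilon^N$. Take $c_0=2B$. $\square$

**Proof of Proposition 6.2.** Use the example of Section 7, with $\omega$ so small that the coefficient $\chi=1-\eta(1-\varrho)$ in (3) is less than $-1$. Then $\theta_k/\chi^k$ is $\theta_0$ plus a partial sum of independent centered Gaussians with summable positive variances. It converges almost surely to a nondegenerate Gaussian variable, which is almost surely nonzero. Hence $|\theta_k|\to\infty$. $\square$

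**Proof of Corollary 6.3.** The case $\eta=2$ is Theorem 5.2. For $\eta<2$, apply Theorem 6.1 with $\varepsilon<\min(\eta,2-\eta,\frac12)$ and $c>\max(c_0,d(\theta_0))$. For $\eta>2$, start the problem of Proposition 6.2 at $\theta_0=1$. The variances in its proof sum to $O(1/N)$. By Kolmogorov's maximal inequality, with probability tending to one, $|\theta_k|\ge|\chi|^k/2\ge\frac12$ for all $k$, whereas the only optimum is $\theta=0$. $\square$
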